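# A Two-Hop Lower Bound on Sensor Collaboration for Parameter Tracking over Unknown Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far nonlinear processing can improve the collaborative tracking system of Zhang, Liu, Sharma and Varshney. We consider $N$ energy harvesting sensors that observe a Gauss–Markov parameter in i.i.d. Gaussian noise and collaborate once per slot over a topology of bounded degree. They transmit over a real coherent multiple access channel whose gains are unknown to every node. The gains are i.i.d., with nonzero mean, a continuous density, finite moments and coefficient of variation $c$. All results are for $N\to\infty$.

Linear collaboration with linear fusion stays a constant factor above the centralized error on every topology. We prove that every policy, even one with unlimited energy, memory and feedback, has relative excess error at least $(1-o(1))c\sqrt{2/K_2}$ as the mean two-hop neighborhood size $K_2$ grows. Online policies attain this bound at any positive harvesting rate on cliques and, with ideal links, on lattice disc topologies. With neighborhoods of size $K$, the optimal excess is therefore $\Theta(K^{-1/2})$ on these topologies, while the best topologies give $\Theta(1/K)$. For cliques of fixed size with ideal links, including the case of no collaboration, we find the exact optimal constant when the innovation variance is large.

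## I. Introduction

Sensors that report over a coherent multiple access channel (MAC) can improve the estimate at the fusion center (FC) by first sharing measurements with their neighbors. In [1], such collaboration was designed for energy harvesting sensors that track a Gauss–Markov parameter when only the statistics of the channel are known. The best constant collaboration matrix for a linear filter was computed, and an online policy was shown to approach its performance. This leaves open how much better an unrestricted policy can be, and which property of the topology limits it.

Much of the related work concerns linear policies. Without fading, uncoded transmission is exactly optimal for a symmetric Gaussian network with a memoryless source [2]. In [3], linear collaboration was optimized for a given topology. In [4], its large-network performance with known gains was derived for cliques, which were found numerically to be a good proxy for geometric graphs of equal degree. Linear tracking without channel state information was analyzed in [5].

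The closest work to ours studies nonlinear transmission without collaboration. Type-based access, which uses one channel dimension per data value, was analyzed under fading in [6]. Asymptotic variances were obtained for phase modulation in [7], for bounded increasing maps in [8], and for nonlinear amplifiers with random gains in [9]. These results concern specified families of transmitters. In contrast, our lower bound covers all measurable sensor maps, which may vary with the sensor and with $N$, so the received signal need not be asymptotically normal. We know of no earlier bound of this kind that depends on the collaboration topology.

For the model of Section II and $N\to\infty$, the contributions are as follows.

- We lower bound the error of every policy in terms of the number of sensor pairs heard by a common transmitter.
- As the neighborhoods grow, we match the leading constant of this bound on cliques and, with ideal links, on discs. We also find the optimal order over all topologies with a given neighborhood size.
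- For fixed cliques with ideal links, we determine the optimal error in the limit of large innovation variance. Under Rayleigh fading without collaboration it is $2.19$ times the centralized error, whereas the ratio for the design of [1] is unbounded.

Section II sets up the problem. Section III gives the lower bound and Section IV the matching policies. Sections V and VI compare them with linear collaboration, and Section VII concludes.

## II. Problem Statement

We use the system of [1] with unit observation gains and independent Gaussian noises.

### A. Sensing and collaboration

The parameter and the measurements are

$$\theta_k=\alpha\theta_{k-1}+\tau_k,\qquad x_{k,j}=\theta_k+\epsilon_{k,j},\quad j\in[N].$$

Here $|\alpha|<1$, $\tau_k\sim\mathsf N(0,\sigma_\tau^2)$ with $\sigma_\tau>0$, and $\epsilon_{k,j}\sim\mathsf N(0,1)$. The parameter is stationary, with variance $s_\infty=\sigma_\tau^2/(1-\alpha^2)$.

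A binary topology matrix $\mathbf A$ with unit diagonal defines the neighborhoods $\mathcal N_i=\{j:A_{ij}=1\}$. Each slot has one round of collaboration, under one of two link models.

- *MAC links* [1]: sensor $i$ receives the sum of the signals that its neighbors send to it, plus noise $\kappa_{k,i}\sim\mathsf N(0,\sigma_\kappa^2)$.
- *Ideal links* [3], [4]: sensor $i$ learns $(x_{k,j})_{j\in\mathcal N_i}$ exactly and at no cost.

Sensor $i$ then transmits $z_{k,i}\in\mathbb R$, and the FC receives

$$y_k=\sum_{i=1}^N g_{k,i}z_{k,i}+\varsigma_k,\qquad \varsigma_k\sim\mathsf N(0,\sigma_\varsigma^2),\quad\sigma_\varsigma>0.$$

The gains have a common continuous density with mean $1$, variance $c^2>0$ and finite moments of all orders. No node knows the current gains. All noises and gains are independent across sensors and time.

### B. Transmission cost and energy flow

The cost $T_{k,i}$ is the sum of the squares of the signals that sensor $i$ sends in slot $k$. Its battery obeys

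$$T_{k,i}\le S_{k,i},\qquad S_{k+1,i}=S_{k,i}-T_{k,i}+H_{k,i}.\tag{1}$$

The harvests $H_{k,i}\ge0$ are independent of the parameter, noises and gains. At each sensor, their time average converges almost surely to a limit of at least $\mu>0$.

### C. Problem formulation

Let $D_N$ be the infimum of

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E(\theta_k-\hat\theta_k)^2$$

over all causal policies satisfying (1) and all causal estimators. A Kalman filter with access to every measurement has error $(1+o(1))/N$. We write $R$ for a limit point of $ND_N$ and call $R-1$ the *excess error*. Every bound below holds for every limit point.

The row and column sums of $\mathbf A$ are bounded uniformly in $N$. Define

$$\mathcal P=\{(j,l): j,l\in\mathcal N_i\text{ for some }i\},\qquad K_2=\lim_{N\to\infty}|\mathcal P|/N,$$

where the limit is assumed to exist. For symmetric $\mathbf A$, $K_2$ is the mean number of sensors within two hops. We use three examples, each with $K$ ones in every row and column.

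- *Cliques:* the sensors form disjoint fully connected groups of size $K$, so $K_2=K$.
- *Discs:* the sensors occupy a square torus grid, and $\mathcal N_i$ consists of those within Euclidean distance $r$ of $i$. Then $K_2\le(4+o(1))K$ as $r\to\infty$. This is the regular counterpart of the geometric graphs simulated in [1].
- *Sidon topologies:* $\mathcal N_i=\{i+2^q-1 \bmod N:0\le q<K\}$ with $N>2^K$. Two neighborhoods share at most one sensor, and $K_2=K^2-K+1$.

Limits in $K$ or $K_2$ are taken after $N\to\infty$, with the other parameters fixed.

## III. Lower Bound for Arbitrary Policies

We first reduce tracking to a single slot. Give every node all variables generated before slot $k$, together with the current battery levels, collaboration noises and random seeds. This information is independent of $(\tau_k,\boldsymbol\epsilon_k,\mathbf g_k,\varsigma_k)$. Conditioning on it and subtracting $\alpha\theta_{k-1}$ leaves the problem

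$$\theta\sim\mathsf N(0,\sigma_\tau^2),\quad x_j=\theta+\epsilon_j,\quad z_i=\phi_i(\mathbf x_{\mathcal N_i}),\quad y=\mathbf g^T\mathbf z+\varsigma.\tag{2}$$

Hence $D_N$ is at least the infimum of the mean squared error (MSE) in (2) over all measurable $\phi_i$ and all estimators. This remains true with unlimited energy, memory and feedback.

The next proposition shows that any sequence of policies is constrained by a single analytic function, which plays the role of the mean received signal.

**Proposition 1.** *Suppose that $N\cdot\mathrm{MSE}\to d<\infty$ along a sequence of policies for (2). Then there is a nonconstant entire function $m$, real on $\mathbb R$, such that*

$$d\ge 1+\mathbb E\left[c^2\Big(\frac{m(\theta)}{m'(\theta)}\Big)^2+\frac1{2K_2}\Big(\frac{m''(\theta)}{m'(\theta)}\Big)^2\right].\tag{3}$$

*For cliques, with $t=c^2/K$, the same function satisfies, for every $h>0$,*

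$$d\ge \mathbb E\max_{\pm}\frac{K\big((1+t)m(\theta\pm h)-m(\theta)\big)^2}{\big((1+t)e^{Kh^2}-1\big)\,m'(\theta)^2}.\tag{4}$$

**Proof:** See Appendix B. ∎

The two penalties in (3) compete. Fading noise is proportional to the transmitted amplitude, so $m/m'$ should be small. This forces $m$ to be curved. Curvature must be produced by products of measurements that meet at some transmitter, and the noise in these products is averaged over only $|\mathcal P|$ pairs.

**Theorem 1.** *For any sequence of topologies of bounded degree, either link model and any harvesting rate,*

$$R\ge1+\min_{a\ge0}\left\{\frac{c^2}{(a+1/\sigma_\tau)^2}+\frac{a^2}{2K_2}\right\}.\tag{5}$$

*In particular, $R-1\ge(1-o(1))\,c\sqrt{2/K_2}$ as $K_2\to\infty$.*

**Proof:** See Appendix C. ∎

**Remark 1.** The proof uses the neighborhood expansion of Stein's method [10] and the weighted van Trees inequality [11]. The test statistics behind (3) and (4) are modeled on the bounds of Bhattacharyya [12] and Chapman–Robbins [13].

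## IV. Optimal Sensor Collaboration: From the Lower Bound to an Online Policy

The penalties in (3) are balanced at every $\theta$ when $m$ is exponential. Accordingly, in *exponential forwarding* each sensor transmits a constant multiple of $e^{a\hat x_{k,i}}$, where $\hat x_{k,i}$ is its possibly noisy neighborhood average. The FC takes a logarithm, and a sensor skips any transmission that it cannot afford. This is a real counterpart of the phase modulation in [7], and an instance of the pre- and post-processing used for computation over a MAC [14].

Suppose that $\mathbf A$ has $K$ ones in every row and column. Define

$$\frac1{K_*}=\limsup_{N\to\infty}\frac1{NK^4}\sum_{i,i'}|\mathcal N_i\cap\mathcal N_{i'}|^2 .$$

Put $\chi=3\sigma_\kappa^2(1+s_\infty)/\mu$ for MAC links with $K>1$, and $\chi=0$ otherwise.

**Proposition 2.** *For such topologies and every $a>0$, exponential forwarding satisfies (1) and gives*

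$$R\le1+e^{(1+\chi)a^2/K}\left(\frac{c^2}{a^2}+\frac{a^2}{2K_*}+\frac\chi K\right).\tag{6}$$

**Proof:** See Appendix D. ∎

On discs, plain averaging weights nearby pairs more heavily than distant ones. With ideal links, a quadratic correction equalizes the weights and closes the gap to Theorem 1.

**Theorem 2.** *Fix $\mu>0$ and let $K\to\infty$.*

1. *On cliques, under either link model, $R-1=(1+o(1))\,c\sqrt{2/K}$.*
2. *On discs with ideal links, $R-1=(1+o(1))\,c/\sqrt{2K}$. With MAC links, $R-1$ lies between $1-o(1)$ and $1.36+o(1)$ times $c/\sqrt{2K}$.*
3. *Under either link model, all topologies of bounded degree with $|\mathcal N_i|\le K$ have $R-1\ge(\sqrt2-o(1))\,c/K$, and Sidon topologies have $R-1=O(1/K)$.*

**Proof:** See Appendix E. ∎

Thus degree alone does not determine the value of collaboration. With ideal links, discs have half the excess error of cliques of the same degree. Under either link model, Sidon topologies have a smaller order.

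For cliques, we can also solve the problem at fixed $K$. Define

$$\Gamma(t)=\min_{b>0}\frac{(1+t)e^b-1}{b}.\tag{7}$$

Equivalently, $\Gamma(t)$ is the root larger than $1$ of $\ln\Gamma+1/\Gamma=1+\ln(1+t)$.

**Theorem 3.** *Consider cliques of size $K$ with ideal links, or $K=1$. For $\mu>0$ and $\sigma_\tau\ge1$,*

$$\big(1-C\sigma_\tau^{-1/2}\big)\,\Gamma(c^2/K)\le R\le\Gamma(c^2/K),$$

*where $C$ depends only on $c$ and $K$. Exponential forwarding attains the upper bound.*

**Proof:** See Appendix F. ∎

## V. Comparison With Linear Sensor Collaboration

The offline policy of [1] transmits $\mathbf z_k=\mathbf W_k\mathbf x_k+\boldsymbol\kappa_k$ with constant $\mathbf W_k$ and uses a linear estimator. By [1, Theorem 1], the online policy has the same limiting error.

**Proposition 3.** *For any topology, any deterministic matrices $\mathbf W_k$ and any causal linear estimator,*

$$\mathbb E(\theta_k-\hat\theta_k)^2\ge\left(\frac1{\sigma_\tau^2}+\frac N{1+c^2s_\infty}\right)^{-1}.$$

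**Proof:** Write $y_k=(\mathbf 1^T\mathbf W_k\mathbf 1)\theta_k+n_k$. The sequence $n_k$ is white and uncorrelated with the parameter process. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}n_k\ge c^2s_\infty\|\mathbf W_k\mathbf 1\|^2+\|\mathbf W_k^T\mathbf 1\|^2\ge\frac{1+c^2s_\infty}{N}(\mathbf 1^T\mathbf W_k\mathbf 1)^2.$$

The prediction error is at least $\sigma_\tau^2$, so the Kalman update gives the claim. ∎

The excess error of this architecture is therefore at least $c^2s_\infty$, regardless of links and energy, and it diverges as $|\alpha|\to1$. The optimal excess in Theorem 2 tends to zero, and the leading constants in parts 1 and 2 do not depend on $\alpha$.

## VI. Numerical Results

The following values are evaluations of the formulas above. For the Rayleigh gains used in [1], $c^2=4/\pi-1\approx0.273$. The table gives the limiting ratio to the centralized error on cliques with ideal links.

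| Policy | $K=1$ | $K=10$ | $K=100$ |
|---|---|---|---|
| Exponential forwarding, any $s_\infty$ | 2.19 | 1.27 | 1.08 |
| Linear, $s_\infty=10$ | $\ge3.73$ | $\ge3.73$ | $\ge3.73$ |
| Linear, $s_\infty=100$ | $\ge28.3$ | $\ge28.3$ | $\ge28.3$ |

**Remark 2.** These limits are approached slowly. In exponential forwarding, the receiver noise becomes negligible only when $N\mu$ is exponentially large in $a^2s_\infty$. The policies establish sharpness of the lower bound, and we make no performance claim for small networks.

## VII. Conclusion

We bounded the tracking error of every collaboration policy in a large network of bounded degree with unknown fading. The bound depends on the topology through its two-hop neighborhoods. As the degree grows, it is sharp on cliques and on discs with ideal links, and it has the right order on Sidon topologies.

We have not shown that it is sharp for every topology, and a factor of $1.36$ remains for discs with MAC links. Random observation gains, temporally correlated fading and unbounded degrees are also left open.

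## Appendix A: Two Auxiliary Lemmas

Write $[x]_\ell=\max\{-\ell,\min\{\ell,x\}\}$, and let $\zeta$ denote an independent standard normal variable.

**Lemma 1.** *There is a nondecreasing function $\omega\le1$, depending only on the gain density, with $\omega(0+)=0$ and the following property. For fixed $\mathbf z$ and $s>0$, shifting $\mathbf g^T\mathbf z+s\zeta$ by $t$ changes its law in total variation by at most $\omega\big(|t|/\sqrt{\|\mathbf z\|^2+s^2}\big)$.*

**Proof:** Fix $\varepsilon\in(0,1)$. By continuity, the gain density is a mixture in which one component has weight $1-\varepsilon$ and density $\xi^2$, with $\xi$ smooth and compactly supported. Condition on the set $\mathcal I$ of gains drawn from this component and on the remaining gains. By Markov's inequality, $\|\mathbf z_{\mathcal I}\|^2\ge\|\mathbf z\|^2/2$ with probability at least $1-2\varepsilon$.

Let $r=|t|/\sqrt{\|\mathbf z\|^2+s^2}$. On that event, the shift is produced by translating $(\mathbf g_{\mathcal I},\zeta)$ by a vector of length at most $\sqrt2r$. Squared Hellinger distance is subadditive over independent coordinates, and $\|\xi(\cdot+v)-\xi\|_2\le|v|\|\xi'\|_2$. The same estimate holds for the square root of the normal density. The total variation is thus at most $2\varepsilon+C_\varepsilon r$. Take the infimum over $\varepsilon$ and cap it at $1$. ∎

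Call $V=N^{-1/2}\sum_bU_b$ a *local statistic* if:

- each $U_b$ is a centered function of boundedly many of the variables $\epsilon_j,g_i$;
- each of these variables enters boundedly many $U_b$;
- each moment of $U_b$ is bounded uniformly in $b$ and $N$.

**Lemma 2.** *Fix $\theta$ in (2), and let the receiver noise have any variance. Put $\tilde z_i=[z_i]_1$ and $\tilde y=\sum_ig_i\tilde z_i$, and suppose that $\sum_i\mathbb E\tilde z_i^2=O(N^{1/3})$. If $V$ is local and $f,f',f''$ are bounded uniformly in $N$, then*

$$\mathbb E[Vf(y)]=\mathbb E[f'(y)]\,\mathbb E[V\tilde y]+o(1).$$

**Proof:** Scale $f$ so that the three bounds equal $1$. The inputs of term $i$ of $y$ are $g_i$ and $\boldsymbol\epsilon_{\mathcal N_i}$. For a summand $U$ of $V$, let $\mathcal I$ index the terms that share an input with $U$. Let $\mathcal J\supseteq\mathcal I$ index those that share an input with a term in $\mathcal I$. Define

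$$y_1=y-\sum_{\mathcal I}g_iz_i,\quad y_2=y-\sum_{\mathcal J}g_iz_i,\quad X=\sum_{\mathcal I}g_i\tilde z_i,\quad G=\sum_{\mathcal J}(1+|g_i|)|\tilde z_i|.$$

Then

$$|f(y)-f(y_1)-f'(y_2)X|\le3G^2,\qquad|f'(y)-f'(y_2)|\le2G.$$

If no term in $\mathcal J$ is clipped, these follow from the mean value theorem. Otherwise $G\ge1$, and they follow from boundedness and $|X|\le G$.

Now $y_1$ is independent of $U$, $y_2$ is independent of $(U,X)$, and $\mathbb E[UX]=\mathbb E[U\tilde y]$. Therefore

$$\big|\mathbb E[Uf(y)]-\mathbb E[f'(y)]\mathbb E[U\tilde y]\big|\le3\mathbb E[|U|G^2]+2\,\mathbb EG\;\mathbb E[|U|G]\le CN^{1/10}\,\mathbb EG^2+C/N.$$

The last step splits the first expectation at $|U|=N^{1/10}$ and uses Cauchy–Schwarz and the moment bounds.

There are $O(N)$ summands, and each $i$ lies in boundedly many of the sets $\mathcal J$. The quantities $\mathbb EG^2$ thus sum to $O(N^{1/3})$. The total error is $O(N^{-1/2+1/10+1/3})=o(1)$. ∎

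## Appendix B: Proof of Proposition 1

Let $\mathbb E_\theta$ denote expectation given $\theta$, and let $\pi$ be the prior density. Define

$$V_1=N^{-1/2}\sum_j\epsilon_j,\qquad e_\theta(y)=\mathbb E_\theta[V_1\mid y],\qquad I_N(\theta)=\mathbb E_\theta\, e_\theta(y)^2\le1.$$

Write $\bar I=\limsup I_N$ along the current subsequence.

**Step 1: Reduction to Fisher information.** Let $w$ be smooth and compactly supported. The score of $\mathbf x$ is $\sqrt NV_1$, so integration by parts in $\theta$ gives

$$\mathbb Ew=\mathbb E\Big[(\hat\theta-\theta)\Big(\frac{(\pi w)'}{\pi}+\sqrt N\,w\,e_\theta(y)\Big)\Big].$$

Since $\mathbb E_\theta e_\theta=0$, Cauchy–Schwarz and the reverse Fatou lemma give $(\mathbb Ew)^2\le d\,\mathbb E[w^2\bar I]$. This extends by density to all $w\in L^2(\pi)$. Taking $w=1/(\bar I+\eta)$ and letting $\eta\downarrow0$, we obtain

$$d\ge\mathbb E[1/\bar I(\theta)]\tag{8}$$

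along every subsequence. In particular, we may pass to a subsequence on which $I_N(\theta_0)\to I_0>0$ for some fixed $\theta_0$.

**Step 2: A common clipping level.** Dividing $y$ by a constant $L_N>0$ does not change $I_N$. Let $z_i$ now denote the rescaled inputs, put $s=\sigma_\varsigma/L_N$, and define

$$\nu_N(\theta)=\sum_i\mathbb E_\theta\tilde z_i^2+s^2.$$

As $L_N$ increases, this falls continuously from $\infty$ to $0$. Choose $L_N$ so that $\nu_N(\theta_0)=N^{1/4}$.

Each $\tilde z_i$ is bounded by $1$ and depends on boundedly many measurements. For fixed $\theta,\theta'$, Hölder's inequality applied to the likelihood ratio gives $\mathbb E_\theta\tilde z_i^2\le C(\mathbb E_{\theta'}\tilde z_i^2)^{9/10}$. Hence

$$\nu_N(\theta)\le CN^{1/10}\nu_N(\theta')^{9/10}+\nu_N(\theta').$$

Using this in both directions with $\theta_0$, we find for every fixed $\theta$ that

$$\nu_N(\theta)\to\infty,\qquad\nu_N(\theta)=O(N^{1/3}).\tag{9}$$

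Set $m_N(\theta)=N^{-5/8}\sum_i\mathbb E_\theta\tilde z_i$. The formula

$$m_N(\theta_0+v)=N^{-5/8}\sum_i\mathbb E_{\theta_0}\Big[\tilde z_i\exp\Big(v\sum_{j\in\mathcal N_i}\epsilon_j-\frac{|\mathcal N_i|v^2}2\Big)\Big]\tag{10}$$

extends $m_N$ to an entire function. For complex $v$, the exponential has $L^2$ norm $e^{|\mathcal N_i||v|^2/2}$. Cauchy–Schwarz and $\nu_N(\theta_0)=N^{1/4}$ then give $|m_N(\theta_0+v)|\le e^{C|v|^2}$. By Montel's theorem, a further subsequence converges locally uniformly, with all derivatives, to an entire function $m$.

**Step 3: A smooth approximation of the score.** Fix $\theta$ and $\delta>0$. We claim that for large $N$ there is a function $f$ with

$$\mathbb E_\theta[V_1f(y)]\ge I_N-\delta,\qquad\mathbb E_\theta f(y)^2\le I_N+\delta,\tag{11}$$

and with $|f|,|f''|\le C_\delta$ and $|f'|\le C_\delta/\sqrt{\nu_N}$.

Let $f_0=[e_\theta]_\ell$. Since $\mathbb E_\theta e_\theta^4\le3$, we have $\mathbb E_\theta[V_1f_0]\ge I_N-3/\ell^2$. Also $\mathbb E_\theta f_0^2\le I_N$. Put

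$$f(v)=\mathbb Ef_0(v+\rho\zeta),\qquad\rho=\eta\sqrt{\nu_N}.$$

Then $|f|\le\ell$, $|f'|\le\ell/\rho$ and $|f''|\le\ell/\rho^2$.

By bounded degree, $\sum_i\tilde z_i^2$ has variance $O(\nu_N)$. Hence $\|\mathbf z\|^2+s^2\ge\nu_N/4$ with probability $1-o(1)$. Apply Lemma 1 conditionally on $\mathbf x$, and write $\bar\omega=\mathbb E\,\omega(2\eta|\zeta|)$. Using Jensen's inequality for the second bound, we get

$$\mathbb E_\theta[V_1f]\ge I_N-3/\ell^2-2\ell\bar\omega-o(1),\qquad\mathbb E_\theta f^2\le I_N+\ell^2\bar\omega+o(1).$$

Choosing $\ell$ large and then $\eta$ small proves the claim.

**Step 4: Bessel's inequality.** Let $\beta_N=N^{1/8}\mathbb E_\theta f'(y)$. Formula (10) holds with any base point in place of $\theta_0$, and differentiating it gives $\mathbb E_\theta[V_1\tilde y]=N^{1/8}m_N'(\theta)$. By (9), (11) and Lemma 2,

$$\beta_Nm_N'(\theta)\ge I_N-\delta-o(1).\tag{12}$$

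At $\theta_0$ we have $|\beta_N|\le C_\delta$. Taking $\delta<I_0$ shows that $m'(\theta_0)\ne0$, so $m$ is nonconstant.

Consider a fixed number of orthonormal local statistics $V$ for which

$$N^{-1/4}\sum_V(\mathbb E_\theta[V\tilde y])^2\to Q(\theta).$$

Bessel's inequality, (11) and Lemma 2 give $\beta_N^2(Q+o(1))\le I_N+\delta+o(1)$. Combining this with (12) and letting $\delta\downarrow0$ yields $\bar I^2Q\le\bar I\,m'^2$. The zeros of $m'$ are isolated, so

$$1/\bar I\ge Q/m'^2\quad\text{almost everywhere}.\tag{13}$$

**Step 5: The statistics.** The statistic $V_1$ and

$$V_0=\frac1{c\sqrt N}\sum_i(g_i-1),\qquad V_2=\frac1{\sqrt{2|\mathcal P|}}\sum_{(j,l)\in\mathcal P}\big(\epsilon_j\epsilon_l-\mathbb 1\{j=l\}\big)$$

are local and orthonormal. A pair outside $\mathcal N_i\times\mathcal N_i$ contributes nothing to $\mathbb E_\theta[V_2\tilde z_i]$, and every pair inside it belongs to $\mathcal P$. By (10),

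$$\mathbb E_\theta[V_0\tilde y]=cN^{1/8}m_N,\qquad\mathbb E_\theta[V_2\tilde y]=\frac{N^{1/8}m_N''}{\sqrt{2|\mathcal P|/N}}.$$

Thus $Q=m'^2+c^2m^2+m''^2/(2K_2)$, and (8) and (13) prove (3).

For a clique $\mathcal C$, let $\bar g_{\mathcal C}$ be its average gain and put

$$U_{\mathcal C}=\bar g_{\mathcal C}\exp\Big(\pm h\sum_{j\in\mathcal C}\epsilon_j-\frac{Kh^2}2\Big)-1.$$

This is centered, with variance $(1+t)e^{Kh^2}-1$. Since $\mathbb E[\bar g_{\mathcal C}g_i]=1+t$ for $i\in\mathcal C$,

$$\sum_{\mathcal C}\mathbb E_\theta[U_{\mathcal C}\tilde y]=N^{5/8}\big((1+t)m_N(\theta\pm h)-m_N(\theta)\big).$$

For each sign, apply (13) to the single statistic $\sum_{\mathcal C}U_{\mathcal C}$, normalized to unit variance. With (8), this proves (4). ∎

## Appendix C: Proof of Theorem 1

We may assume $R<\infty$. By the reduction to (2), Proposition 1 applies with some $d\le R$. Put $u=m/m'$ and $p=m''/m'$, and let $\|\cdot\|$ denote the norm of $L^2(\pi)$. By (3), both functions have finite norm. A real zero of $m'$ would be a pole of $p$, so there is none.

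Thus $u$ is smooth, and $u'=1-up$ is integrable under $\pi$. Gaussian integration by parts gives

$$1=\mathbb E[up]+\mathbb E[\theta u]/\sigma_\tau^2\le\|u\|\,(\|p\|+1/\sigma_\tau).$$

Substituting this into (3) with $a=\|p\|$ proves (5).

If $a\ge K_2^{1/8}$, the arithmetic–geometric mean inequality bounds the braces in (5) below by $(1-o(1))c\sqrt{2/K_2}$. For smaller $a$, the first term alone is at least a constant times $K_2^{-1/4}$. ∎

## Appendix D: Proof of Proposition 2

We begin with a general calculation. Let $\phi_i$ depend on $\mathbf x_{\mathcal N_i}$ and $\kappa_i$, and let it be multiplied by $e^{av}$ when $v$ is added to every measurement. Write $\phi_i^0$ for its value at $\mathbf x=\boldsymbol\epsilon$. Suppose that $\phi_i^0$ has mean $1$ and uniformly bounded fourth moment.

Sensor $i$ sends $\lambda\phi_i$, where $\lambda>0$ does not depend on $N$. The FC outputs $[a^{-1}\ln(y/(\lambda N))]_{\ln N}$ if $y>0$, and $0$ otherwise.

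**Error.** Ignoring (1) for the moment, we have $y=\lambda Ne^{a\theta}(1+\Delta)$, where

$$\Delta=\frac1N\sum_i(g_i\phi_i^0-1)+\frac{e^{-a\theta}\varsigma}{\lambda N}.$$

Each summand shares inputs with boundedly many others, so $\mathbb E\Delta^4=O(N^{-2})$. If $|\Delta|\le1/2$ and $|\theta|\le\ln N$, the squared error is at most $a^{-2}(\Delta^2+C|\Delta|^3)$. The complementary event contributes at most

$$4\ln^2N\cdot\Pr(|\Delta|>1/2)+4\,\mathbb E[\theta^2;|\theta|>\ln N]=o(1/N).$$

Consequently,

$$\limsup_N N\cdot\mathrm{MSE}\le\frac{\Sigma}{a^2},\qquad\Sigma=\limsup_N\frac1N\operatorname{Var}\sum_ig_i\phi_i^0.\tag{14}$$

**Exponential forwarding.** With MAC links, sensor $j$ sends $Wx_j$ on each of its $K-1$ outgoing links, where $W^2=\mu/(3K(1+s_\infty))$. Sensor $i$ adds $Wx_i$ to its received signal and divides by $WK$. The result $\hat x_i$ is the neighborhood average plus independent noise of variance $\chi/K$. With ideal links or $K=1$, it uses the exact average. Take

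$$\phi_i=\exp\big(a\hat x_i-a^2(1+\chi)/(2K)\big).$$

With $n_{ii'}=|\mathcal N_i\cap\mathcal N_{i'}|$, Gaussian moment formulas give

$$\frac1N\operatorname{Var}\sum_ig_i\phi_i^0=\big((1+c^2)e^{a^2\chi/K}-1\big)e^{a^2/K}+\frac1N\sum_{i,i'}\big(e^{a^2n_{ii'}/K^2}-1\big).\tag{15}$$

We have $\sum_{i'}n_{ii'}=K^2$ and $n_{ii'}\le K$. Applying $e^v-1\le ve^v$ to the first term and $e^v-1\le v+v^2e^v/2$ to the second turns (14) into (6).

**Energy.** We use the battery growth argument of [1], [15]. Whichever transmissions are skipped, the demand of sensor $i$ under MAC links is at most

$$\bar T_{k,i}=(K-1)W^2x_{k,i}^2+\lambda^2\exp\Big(\frac{2a}K\sum_{j\in\mathcal N_i}|x_{k,j}|+\frac{2a|\kappa_{k,i}|}{WK}\Big).$$

Under ideal links, for any $\phi_i$ as above, take $\bar T_{k,i}=\lambda^2\phi_i^2$. In both cases $\bar T_{k,i}$ is stationary and ergodic, and a small $\lambda$ makes its mean at most $2\mu/3$. Therefore

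$$S_{k,i}-\bar T_{k,i}\ge\sum_{l<k}H_{l,i}-\sum_{l\le k}\bar T_{l,i}\to\infty\quad\text{almost surely}.$$

For fixed $N$, only finitely many transmissions are skipped. Since the estimate is bounded, the long-run MSE equals the one computed without (1). ∎

## Appendix E: Proof of Theorem 2

The lower bounds follow from Theorem 1, using $K_2=K$, $K_2\le(4+o(1))K$ and $K_2\le K^2$, respectively.

For the upper bounds, first take $a^2=c\sqrt{2K_*}$ in (6). Cliques have $K_*=K$, and Sidon topologies have $K_*=K^3/(2K-1)$. This proves parts 1 and 3.

Two unit discs at distance $2\cos(v/2)$ overlap in area $v-\sin v$. For discs, Riemann summation therefore gives

$$\frac K{K_*}\to\frac2{\pi^2}\int_0^\pi(v-\sin v)^2\sin v\,dv=1-\frac{16}{3\pi^2}.$$

Since $2\sqrt{1-16/(3\pi^2)}<1.36$, this proves part 2 for MAC links.

**The correction for ideal links.** Fix $\delta\in(0,1)$. Constants below may depend on $\delta$ and $c$. Let $\mathcal D$ be the set of lattice vectors of length at most $(2-\delta)r$. Let $n(v)$ be the number of ordered pairs in one neighborhood with difference $v$. For large $N$, this is also the number of neighborhoods containing a given pair with that difference. For $v\in\mathcal D$, the corresponding overlap contains a disc of radius $\delta r/2$, so $n(v)\ge K/C$ for large $r$.

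Define a symmetric matrix supported on $\mathcal N_i\times\mathcal N_i$ by

$$\mathbf B_i(j,l)=\frac1{|\mathcal D|\,n(j-l)}\quad\text{if }j-l\in\mathcal D,$$

with all other entries zero. Put $\mathbf w_i=\mathbf B_i\mathbf 1$ and $\mathbf Q_i=\mathbf B_i-\mathbf w_i\mathbf w_i^T$. The two descriptions of $n(v)$ give

$$\mathbf 1^T\mathbf w_i=1,\quad\mathbf Q_i\mathbf 1=\mathbf 0,\quad\sum_i\mathbf w_i=\mathbf 1,\quad\Big\|\sum_i\mathbf B_i\Big\|_F^2=\frac N{|\mathcal D|}.$$

The entries of $\mathbf w_i$ are $O(1/K)$, and those of $\mathbf Q_i$ are $O(1/K^2)$. With $a^2=c\sqrt{2|\mathcal D|}$, let

$$\phi_i(\mathbf x)=e^{a\mathbf w_i^T\mathbf x-a^2\|\mathbf w_i\|^2/2}\Big(1+\frac{a^2}2\big[(\mathbf x-a\mathbf w_i)^T\mathbf Q_i(\mathbf x-a\mathbf w_i)-\operatorname{tr}\mathbf Q_i\big]\Big).$$

A Gaussian change of measure gives

$$\mathbb E\phi_i(\boldsymbol\epsilon+\mathbf v)=e^{a\mathbf w_i^T\mathbf v}\big(1+\tfrac{a^2}2\mathbf v^T\mathbf Q_i\mathbf v\big).\tag{16}$$

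Thus $\phi_i$ meets the conditions of Appendix D.

Write the $q$th derivative tensor of (16) at zero as $a^q\mathbf F_{i,q}$. Then $\mathbf F_{i,1}=\mathbf w_i$ and $\mathbf F_{i,2}=\mathbf B_i$. Each entry of $\mathbf F_{i,q}$ is a sum of $1+\binom q2$ products and has magnitude at most $(C/K)^q$. Each sensor lies in $K$ neighborhoods, so for $q\ge1$,

$$\|\mathbf F_{i,q}\|^2\le(C^2/K)^q,\qquad\Big\|\sum_i\mathbf F_{i,q}\Big\|^2\le NK(C^2/K)^q.$$

Parseval's identity for Hermite expansions now gives $\mathbb E(\phi_i^0)^2=1+O(a^2/K)$ and

$$\frac1N\operatorname{Var}\sum_i\phi_i^0=\frac1N\sum_{q\ge1}\frac{a^{2q}}{q!}\Big\|\sum_i\mathbf F_{i,q}\Big\|^2=a^2+\frac{a^4}{2|\mathcal D|}+O\Big(\frac{a^6}{K^2}\Big).$$

Fading adds $c^2\mathbb E(\phi_i^0)^2$ to this normalized variance. By (14),

$$R-1\le c\sqrt{2/|\mathcal D|}+O(1/K).$$

Finally, $|\mathcal D|/K\to(2-\delta)^2$, and $\delta$ is arbitrary. ∎

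## Appendix F: Proof of Theorem 3

Put $t=c^2/K$ and $\Gamma=\Gamma(t)$, and let $b$ attain (7). For cliques with $\chi=0$ and $a^2=Kb$, (14) and (15) give $R\le\Gamma$.

For the lower bound, take $d\le R\le\Gamma$ and $m,u,p$ as in Appendix C. By (3), $\|u\|$ and $\|p\|$ are bounded in terms of $c$ and $K$. Gaussian integration by parts applied to $[u]_\delta$ gives

$$\mathbb E\big[(1-up)\mathbb 1\{|u|<\delta\}\big]\le\delta/\sigma_\tau.$$

Hence $\Pr(|u|<\delta)\le\delta(\|p\|+1)$ for all $\delta>0$. Together with the bound on $\|u\|$, this shows that

$$\|\ln|u|\|\le C.\tag{17}$$

Since $m'$ has no real zero, we may assume $m'>0$. Let $h=\sqrt{b/K}$, and for $0\le s\le h$ put $\theta^{(s)}=\theta+s\operatorname{sgn}m(\theta)$. This moves $\theta$ away from the zero of $m$, if there is one. Almost surely,

$$\frac{m(\theta^{(h)})}{m(\theta)}=e^X,\qquad X=\int_0^h\frac{ds}{|u(\theta^{(s)})|}.$$

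By (7), $(1+t)e^X-1\ge\Gamma X$ and $(1+t)e^b-1=\Gamma b$. Thus (4) implies

$$d\ge\Gamma\,\mathbb E\big[u(\theta)^2(X/h)^2\big].$$

Applying Jensen's inequality to the expectation and to the average over $s$, we obtain

$$\ln\frac d\Gamma\ge\frac2h\int_0^h\Big(\mathbb E\ln|u(\theta)|-\mathbb E\ln|u(\theta^{(s)})|\Big)ds.\tag{18}$$

If $m$ has a zero $\theta^*$, the density $\pi_s$ of $\theta^{(s)}$ equals $\pi(\cdot-s)$ above $\theta^*+s$, equals $\pi(\cdot+s)$ below $\theta^*-s$, and vanishes in between. Otherwise it is a single translate of $\pi$. In either case,

$$\|\pi_s/\pi-1\|^2\le2\big(e^{h^2/\sigma_\tau^2}-1\big)+h/\sigma_\tau\le C/\sigma_\tau.$$

By (17) and Cauchy–Schwarz, the right side of (18) is at least $-C\sigma_\tau^{-1/2}$. Hence $R\ge d\ge(1-C\sigma_\tau^{-1/2})\Gamma$. ∎
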